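# Posterior Guarantees for Variational Invertible Networks without Lipschitz Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible neural network (INN) produces posterior samples by running a learned map $T$ backwards. Existing error bounds for this sampler, including the finite-sample theorem of Shekhar et al. (2026), are proportional to the Lipschitz constant of $T^{-1}$. That constant is known to diverge when a Gaussian latent variable is used to fit a posterior with separated modes.

We show that no Lipschitz bound is needed in either direction. If the output and latent variables have a density, it is enough that $T^{-1}$ grows linearly and that the Jacobian of the forward map is controlled in $L^p$ for some $p>d-1$. Under a tail condition on the density, the supervised loss then enters the posterior error with exponent $1/3$, and this exponent is optimal. Our general theorem contains the earlier one, does not require realizability, and controls the average error over individual observations.

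We then remove the uniform convergence and variational gap assumptions as well. With an explicit critic class and light tails, the same objective attains the rate $n^{-1/(d_y+\max\{d_z,2\})}$ up to logarithms. No estimator has a better exponent, even for bi-Lipschitz networks.

## 1 Introduction

Invertible neural networks (Ardizzone et al., 2019) offer a fast approach to Bayesian inverse problems. Given samples of an unknown $X\in\mathbb R^d$ and its measurement $Y\in\mathbb R^{d_y}$, the analyst chooses a latent variable $Z\in\mathbb R^{d_z}$ with $d=d_y+d_z$. A homeomorphism $T=(T_y,T_z)$ is then trained on an empirical version of
$$
\mathbb E\|T_y(X)-Y\|^2+\lambda\, D_f\big(P_{Y,Z}\,\|\,P_{Y,T_z(X)}\big),
$$
with the $f$-divergence estimated by a class of critics. The law of $T^{-1}(y,Z)$ serves as an approximation of $P_{X\mid Y=y}$.

Shekhar, Khojasteh, Acharya, Tohme and Youcef-Toumi (2026, Theorem 3.1) analyzed the empirical risk minimizer (ERM) $\hat T_n$. For every $A$ with $P_Y(A)>0$, they proved that
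$$
W_1\big(P_{X\mid Y\in A},\,P_{\hat T_n^{-1}(Y,Z)\mid Y\in A}\big)\lesssim (u_n+r_n+\eta_n)^{\frac a{2(1+a)}}. \tag{1}
$$
We call this the *VINA theorem*. Here $u_n,r_n$ are uniform deviations of the two losses, $\eta_n$ is the variational gap of the critics, and $1+a$ is a moment order. The theorem assumes that the model class contains an exact solution, and that all its members and their inverses share a Lipschitz constant.

These assumptions are restrictive in two ways. First, Hagemann and Neumayer (2021) proved that $\mathrm{Lip}(T^{-1})$ must explode as a network with Gaussian latent variable fits a posterior with separated modes. Such posteriors are a principal reason for using INNs. Second, $r_n$ and $\eta_n$ cannot both vanish for a rich model class (Proposition 3.5). Neither difficulty can be repaired by improving the exponent in (1).

### 1.1 Overview of our contributions

**Average stability is enough.** Theorem 3.1 replaces the bi-Lipschitz assumption by a tail bound on the local slope of $T^{-1}$ at a random point. It needs no exact solution. It bounds the average of $W_1(P_{X\mid Y=y},P_{\hat T_n^{-1}(y,Z)})$ over $y$, and it implies (1).

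**Average stability comes from the forward map.** Theorem 3.2 shows that an integral bound on the Jacobian of $T$, with linear growth of $T^{-1}$, forces the slope of $T^{-1}$ to be locally in weak $L^1$. This gives guarantees that hold uniformly over classes with exploding inverses (Corollary 3.3). The resulting exponent $1/3$ cannot be improved (Proposition 3.4).

**Optimal sample complexity.** Theorem 3.6 gives explicit rates in $n$ with no uniform convergence, variational gap, or complexity assumption. Together with Proposition 3.7, it shows that exploding inverses change the minimax risk by at most logarithmic factors.

**Architectures.** The results cover residual networks at and beyond the contraction threshold. They also cover affine coupling flows, which Shekhar et al. left for future work.

### 1.2 Organization of the paper

Section 2 reviews earlier work. Section 3 states the general theorem, gives verifiable conditions for it, derives the optimal rates, and closes with examples. Standard facts and the deferred proofs are in the appendices.

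## 2 Related Works

**Guarantees for invertible models:** Ardizzone et al. (2019) treated networks with zero loss. Hagemann and Neumayer (2021, Theorem 2) allowed nonzero population loss for bounded variables. Shekhar et al. (2026) extended this to ERM and unbounded variables, and we use their objective and framework. Both quantitative results transfer the error from the output space to the input space through $\mathrm{Lip}(T^{-1})$. The pointwise bounds of Altekrüger et al. (2023) also use a Lipschitz generator. The limitations of such constraints are studied by Cornish et al. (2020) and Verine et al. (2021), and exploding inverses are documented by Behrmann et al. (2021).

**Regularity of inverse maps:** Inverses of homeomorphisms in $W^{1,d-1}$ have locally bounded variation (Csörnyei et al., 2010). Our Lemma D.1 is a variant of an oscillation estimate from this literature (Onninen, 2006; see also Hencl and Koskela, 2014), and we claim no novelty for it. We combine it with the covering argument behind the Hardy–Littlewood maximal inequality. Average local slopes were introduced in learning theory by Ashlagi et al. (2021), and related to bounded variation on the line by Elperin and Kontorovich (2025). Our contribution is to turn these ideas into posterior guarantees for trained networks.

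**Conditional distribution estimation:** Our error criterion is the conditional Wasserstein distance of Chemseddine et al. (2024). The exponent $1/(d_y+\max\{d_z,2\})$ is known for conditional laws that are Lipschitz in the conditioning variable (Bénézet et al., 2024; Park et al., 2026). Smoother models are treated by Tang and Yang (2025) and by Tamano and Imaizumi (2026), who also use critics that are piecewise constant in the conditioning variable. These rates assume Hölder regularity in that variable. Our posteriors have no common modulus of continuity in $y$, and our critics act on the output side of the network. Kunkel and Trabs (2024) compare a restricted Jensen–Shannon objective with $W_1$. We use a related quadratic expansion, together with the usual minimum-distance argument for adversarial estimators (Liang, 2021).

## 3 Main Results

### 3.1 Variational loss and posterior error

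Let $d_y,d_z\ge1$, and let $Z$ be independent of $(X,Y)$. We write
$$
U=(Y,Z)\sim\nu,\qquad V_T=(Y,T_z(X))\sim Q_T,\qquad w(u)=1+\|u\|.
$$
The data are $n$ independent copies $(X_i,Y_i,Z_i)$. The empirical laws of $(Y_i,Z_i)$ and $(Y_i,T_z(X_i))$ are $\hat\nu_n$ and $\hat Q_T$.

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $f(1)=0$. Its conjugate satisfies $f^*(0)=0$ and $f^*(t)\ge t$. We use one of two conditions.

- **(P)** $\mathrm{TV}(P,Q)\le c_f\sqrt{D_f(P\|Q)}$ for all $P,Q$. This is the condition in the VINA theorem.
- **(H)** $f(x)\ge c_0(\sqrt x-1)^2$ for some $c_0>0$. This implies (P). It holds for the KL, reverse KL, Jensen–Shannon, squared Hellinger and $\chi^2$ divergences, with generators normalized by $f'(1)=0$.

For a critic class $\mathcal G_n$, the population losses are
$$
L_y(T)=\mathbb E\|T_y(X)-Y\|^2,\qquad L_z(T)=\sup_{g\in\mathcal G_n}\Big\{\int g\,d\nu-\int f^*(g)\,dQ_T\Big\}.
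$$
Their empirical versions are $\hat L_y$ and $\hat L_z$. Fix $\lambda>0$ and a class $\mathcal T$ of homeomorphisms of $\mathbb R^d$. Throughout, $\hat T_n\in\mathcal T$ is any measurable choice with
$$
\hat L_y(\hat T_n)+\lambda\hat L_z(\hat T_n)\le\inf_{T\in\mathcal T}\big\{\hat L_y(T)+\lambda\hat L_z(T)\big\}+\xi_n, \tag{2}
$$
where $\xi_n\ge0$ is an optimization tolerance.

Let $\pi_y=P_{X\mid Y=y}$, and let $\pi^T_y$ be the law of $T^{-1}(y,Z)$. We study the error
$$
\mathcal E(T)=\int W_1(\pi_y,\pi_y^T)\,dP_Y(y).
$$
By convexity of $W_1$, it controls every event of positive probability:
$$
W_1\big(P_{X\mid Y\in A},P_{T^{-1}(Y,Z)\mid Y\in A}\big)\le \mathcal E(T)/P_Y(A). \tag{3}
$$
We also write
$$
\mathrm{TV}_w(T)=\int w\,d|\nu-Q_T|,\qquad \tau(\rho)=\mathbb E\big[w(U)\mathbf 1\{\|U\|\ge\rho\}\big].
$$
Constants denoted by $C$ or hidden in $\lesssim$ depend only on the dimensions, on $\lambda$, and on the fixed constants in the stated assumptions.

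### 3.2 Variational INNs under average stability

The *local slope* of the inverse at $u$ is
$$
\Lambda_T(u)=\sup_{v\ne u}\frac{\|T^{-1}(v)-T^{-1}(u)\|}{\|v-u\|}\in[0,\infty].
$$
This function is lower semicontinuous, and its supremum is $\mathrm{Lip}(T^{-1})$. We need only its weighted tail
$$
\Psi(s)=\sup_{T\in\mathcal T}\mathbb E\big[w(U)\mathbf 1\{\Lambda_T(U)>s\}\big].
$$

**Assumption 3.1.**

- **(A1) Average stability.** We have $\Psi(s)\to0$ as $s\to\infty$. Moreover, for some $\kappa\ge1$ and all $T\in\mathcal T$ and $u,v\in\mathbb R^d$,
$$
\|T^{-1}(u)-T^{-1}(v)\|\le\kappa\big(w(u)+w(v)\big). \tag{4}
$$
- **(A2) Uniform convergence.** With probability at least $1-\delta$, where $\delta\in(0,1)$, we have $\sup_{\mathcal T}|\hat L_y-L_y|\le u_n$ and $\sup_{\mathcal T}|\hat L_z-L_z|\le r_n$.
- **(A3) Moments.** For some $a>0$, $\mathbb E\,w(U)^{1+a}\le R$ and $\sup_{\mathcal T}\mathbb E\,w(V_T)^{1+a}\le R$.
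- **(A4) Variational gap.** We have $0\in\mathcal G_n$ and $D_f(\nu\|Q_T)\le L_z(T)+\eta_n$ for all $T\in\mathcal T$.

Conditions (A2)–(A4) correspond to (INN2)–(INN4) of Shekhar et al., while (A1) replaces their (INN1). In place of realizability, we track the approximation error:
$$
\alpha_n=\inf_{T\in\mathcal T}\{L_y(T)+\lambda L_z(T)\},\qquad \varepsilon_n=\alpha_n+\xi_n+u_n+r_n+\eta_n.
$$

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $\varepsilon_n\le1$. Set $\gamma=\frac a{2(1+a)}$ under* (P)*, or $\gamma=\min\{\frac a{1+a},\frac12\}$ under* (H)*. On the event in* (A2)*,*
$$
\mathcal E(\hat T_n)\lesssim \omega(\varepsilon_n)+\varepsilon_n^{\gamma},\qquad\text{where}\quad 
\omega(\varepsilon)=\inf_{s>0}\Big\{\Psi(s)+\Big(\varepsilon\int_0^st\,\Psi(t)\,dt\Big)^{1/2}\Big\}.
$$
*The modulus $\omega(\varepsilon)$ tends to zero with $\varepsilon$. If $\Psi(s)\lesssim s^{-\theta}$, then $\omega(\varepsilon)\lesssim\varepsilon^{\theta/(2+\theta)}$ for $0<\theta<2$, and $\omega(\varepsilon)\lesssim\varepsilon^{1/2}$ for $\theta>2$.*

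The proof is in Appendix B.1.

**Remark 3.1.** Under the hypotheses of the VINA theorem, $\alpha_n=\xi_n=0$, (4) holds, and $\Psi$ vanishes beyond the common Lipschitz constant. Theorem 3.1 and (3) therefore give (1), with no additional assumption. The larger value of $\gamma$ under (H) comes from a routine weighted Hellinger inequality (Lemma D.3). The main point is the modulus $\omega$, which we now control without a Lipschitz bound.

#### 3.2.1 Verifiable sufficient conditions for average stability

**Definition 3.1.** Fix $p\in(d-1,\infty)$, $m\ge d$ and $\kappa,J\ge1$. Let $\mathcal S$ be the set of homeomorphisms $T\in W^{1,p}_{\rm loc}$ of $\mathbb R^d$ such that
$$
\|T^{-1}(u)\|\le\kappa\,w(u)\quad\text{for all }u,\qquad \int_{\|x\|\le\rho}\|\nabla T(x)\|_{\rm op}^p\,dx\le J\rho^m\quad\text{for all }\rho\ge1.
$$

The first condition restricts only the size of $T^{-1}$, and it implies (4). The second holds with $m=d$ if the forward map is Lipschitz. Members of $\mathcal S$ need not be Lipschitz in either direction, even locally.

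**Theorem 3.2.** *For all $T\in\mathcal S$, $\rho\ge1$ and $s>0$,*
$$
\mathrm{Leb}\{u:\|u\|\le\rho,\ \Lambda_T(u)>s\}\le C\rho^m/s,
$$
*where $C$ depends only on $d,p,m,\kappa,J$.*

The proof is in Appendix B.2. The idea is that if $T^{-1}$ stretches a small ball into a long set, then this set uses a definite amount of volume or Jacobian energy in every hyperplane that it crosses. The total amount is limited, so few disjoint balls can be stretched.

**Corollary 3.3.** *Let $\mathcal T\subset\mathcal S$, assume* (A2)–(A4)*, and suppose $\nu$ has a Lebesgue density $q$. Then* (A1) *holds, so the bound of Theorem 3.1 tends to zero with $\varepsilon_n$. In the setting of that theorem:*

1. *if $q\le\bar q$, then $\mathcal E(\hat T_n)\lesssim\varepsilon_n^{a/(2m+2+3a)}$;*
2. *if $q\le\bar q\,w^{-m-2}$, then $\mathcal E(\hat T_n)\lesssim\varepsilon_n^{1/3}+\varepsilon_n^{\gamma}$.*

The proof is in Appendix B.3. For $a\le2$, the second bound is at least as fast as (1), although both Lipschitz assumptions are gone. For lighter tails the exponent stops at $1/3$. The next result, proved in Appendix B.4, shows that this is unavoidable.

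**Proposition 3.4.** *Let $Y$ be uniform on $[0,1]^{d_y}$, let $Z$ be standard Gaussian, and let $X=(Y,Z')$ with $Z'$ an independent copy of $Z$. For $0<t\le\frac12$ there is a $1$-Lipschitz homeomorphism $T_t$ with $\sup_x\|T_t(x)-x\|\le1$ and*
$$
Q_{T_t}=\nu,\qquad L_y(T_t)=\tfrac23t^3,\qquad \mathcal E(T_t)\ge W_1\big(P_X,P_{T_t^{-1}(U)}\big)\ge t/2.
$$
*Given $n$ and $\delta$, take $t=\delta/(2n)$, $\mathcal T=\{\mathrm{id},T_t\}$ and $\mathcal G_n=\{0\}$. Then* (A2)–(A4) *hold with $u_n=\frac23t^3$ and $r_n=\eta_n=\alpha_n=0$. With probability at least $1-\delta$, $T_t$ is an exact ERM, and its error is at least $\frac12\varepsilon_n^{1/3}$.*

**Remark 3.2.** Neither the density assumption nor the growth condition can simply be deleted from Corollary 3.3. Without either one, the losses can vanish while the error stays above a constant. Both counterexamples are in Appendix B.4.

### 3.3 Optimal rates without uniform convergence

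Conditions (A2) and (A4) conflict for rich classes. Let $\mathcal B$ be the set of homeomorphisms with $\mathrm{Lip}(T)\le2$, $\mathrm{Lip}(T^{-1})\le2$ and $\sup_x\|T(x)-x\|\le1$. We have $\mathcal B\subset\mathcal S$ once $J$ exceeds a constant depending on $d$ and $p$.

**Proposition 3.5.** *Let $X$ and $Z$ be standard Gaussian, let $Y$ consist of the first $d_y$ coordinates of $X$, and let $\mathcal T=\mathcal B$. Under* (P)*, any critic class satisfying* (A2) *and* (A4) *has $2r_n+\eta_n\ge(0.08/c_f)^2$, for every $n$.*

The proof is in Appendix C.1. Thus bounds in terms of $\varepsilon_n$ cannot establish consistency over $\mathcal B$. We therefore choose critics that do not attempt to approximate $D_f$.

**Definition 3.2.** Fix $h\in(0,1]$ and an integer $\ell\ge1$ with $K:=2^{\ell-1}h\ge1$. Divide $\Omega=[-K,K)^d$ into $2^{\ell d}$ half-open cubes of side $h$, called *cells*. Write $I\sim I'$ if two cells share a face and have the same projection on the $y$-coordinates. Let $\mathcal H$ consist of the functions $g$ that vanish outside $\Omega$, are constant on each cell, and satisfy
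$$
\|g\|_\infty\le1,\qquad \mathcal V(g):=h^{d-1}\sum_{I\sim I'}|g(I)-g(I')|\le1.
$$
The critic class is $\mathcal G_n=h^2\mathcal H$.

These critics have bounded variation in $z$, and no regularity is imposed across cells in $y$. They do not depend on the model class. Put $d_\star=d_y+\max\{d_z,2\}$.

**Theorem 3.6.** *Assume* (H)*. Let $\mathcal T$ be any subset of $\mathcal S$, and let $\nu$ have a finite first moment and a density $q\le\bar q$. Use the critics of Definition 3.2, with $n^{-1/d_\star}\le h\le\sqrt{c_0/2}$ and $\xi_n\le h^3$. Suppose some $T^\circ\in\mathcal T$ satisfies*
$$
L_y(T^\circ)\le h^3,\qquad \mathrm{TV}_w(T^\circ)\le h, \tag{5}
$$
*as any exact solution does. Then*
$$
\mathbb E\,\mathcal E(\hat T_n)\lesssim K^{m+d}\ell^2h+\tau(K).
$$
*In particular, with $h=n^{-1/d_\star}$ and $n\ge3$:*

1. *if $q(u)\le\bar q e^{-c\|u\|}$ for some $c>0$, and $K\asymp\log^2n$, then*
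$$
\mathbb E\,\mathcal E(\hat T_n)\lesssim n^{-1/d_\star}(\log n)^{2(m+d+1)};
$$
2. *if $\mathbb E\,w(U)^{1+a}\le R$ and $K\asymp h^{-1/(m+d+a)}$, then*
$$
\mathbb E\,\mathcal E(\hat T_n)\lesssim n^{-\frac{a}{d_\star(m+d+a)}}\log^2n.
$$

The proof is in Appendix C.2. It needs no empirical process indexed by $\mathcal T$. Instead, it shows that any two members of $\mathcal S$ that fit the sample have nearly the same posteriors.

**Proposition 3.7.** *Let $\nu=N(0,I_d)$, and let $\mathcal P$ be the set of laws of $(X,Y)$ for which some $T\in\mathcal B$ has $L_y(T)=0$ and $Q_T=\nu$. There is $c>0$, depending only on the dimensions, such that every estimator $\hat\pi$ of the posterior satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\int W_1(\pi_y,\hat\pi_y)\,dP_Y(y)\ge c\,n^{-1/d_\star}.
$$

The proof, a standard hypercube argument carried out inside $\mathcal B$, is in Appendix C.3. Hence ERM over all of $\mathcal S$ is minimax optimal up to logarithms. Knowing that the true map is bi-Lipschitz would not improve the exponent.

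### 3.4 INN examples

**Residual networks.** Consider compositions of $M$ blocks $x\mapsto x+W'\tanh(Wx+b)+b'$, with width at most $H$, operator norms at most $s_0$, and bias norms at most $b_0$. Shekhar et al. require $s_0<1$. Their constants contain $(1-s_0^2)^{-M}$, and their stated conclusion is an $o(1)$ error. For any $s_0$, however,
$$
\mathrm{Lip}(T)\le(1+s_0^2)^M,\qquad \|T(x)-x\|\le M(s_0\sqrt H+b_0).
$$
So all bijective networks of this form lie in one class $\mathcal S$ with $m=d$. Corollary 3.3 and Theorem 3.6 apply, with constants that stay bounded as $s_0\uparrow1$. This includes $x\mapsto x-\tanh x$, whose inverse is not Lipschitz.

**Coupling flows.** Consider $M$ layers $(x_1,x_2)\mapsto(x_1\odot e^{s(x_2)}+t(x_2),\,x_2)$, interleaved with permutations. Assume uniform bounds on $\|s\|_\infty$, $\mathrm{Lip}(s)$, $\mathrm{Lip}(t)$ and $\|t(0)\|$. Each layer and its inverse increases $w$ by at most a constant factor and has Jacobian norm at most $Cw$. By the chain rule, $\|\nabla T\|_{\rm op}$ and $\|\nabla T^{-1}\|_{\rm op}$ are at most $Cw^M$. These flows thus lie in $\mathcal S$ with $p=d$ and $m=d(M+1)$.

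They also satisfy $\Lambda_T\le Cw^M$: use the derivative bound when $\|v-u\|\le w(u)$, and (4) otherwise. If $\mathbb E\,w(U)^{1+3M}<\infty$, Markov's inequality gives $\Psi(s)\lesssim s^{-3}$. Theorem 3.1 then yields the full rate $\varepsilon_n^\gamma$, with no density assumption.

**A posterior with two separated components.** Let $\nu=N(0,I_d)$, let $U'=(Y,Z')\sim\nu$, and put $X=U'+\mathrm{sign}(U'_d)e_d$. No homeomorphism is an exact solution, because $\pi^T_y$ always has connected support.

Let $T_\epsilon$ act only on the last coordinate, by $x\mapsto x-\mathrm{sign}(x)$ for $|x|\ge1+\epsilon$ and linearly in between. These maps are $1$-Lipschitz and move points by at most $1$, so they lie in one class $\mathcal S$. Also $L_y(T_\epsilon)=0$ and $\mathrm{TV}_w(T_\epsilon)\to0$, since $T_\epsilon(X)=U'$ unless $|U'_d|<\epsilon$. Hence (5) holds for every $h$. ERM over $\mathcal S$ recovers this posterior at rate $n^{-1/d_\star}$, up to logarithms, with a standard Gaussian latent variable.

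## 4 Conclusion

The posterior accuracy of a variational INN depends on the stability of its inverse on average, and the forward map already supplies this stability. An exploding inverse limits the exponent of the supervised loss to $1/3$, but it does not change the minimax exponent in the sample size.

Our constants can grow exponentially with the dimension, and we have not optimized the logarithms. Theorem 3.6 concerns near-global minimizers with a specific critic class, and it does not address gradient training or numerical inversion error. We do not know whether the condition $p>d-1$ can be weakened.

## Appendix A. Additional Background

We write $B(u,r)$ and $\bar B(u,r)$ for open and closed balls.

**Fact A.1** (Morrey's inequality; Evans and Gariepy, 1992, §4.5). Let $p>k$, and let $F$ be continuous on a closed ball of radius $\rho$ in $\mathbb R^k$ and of class $W^{1,p}$ inside it. Then the oscillation of $F$ on the ball is at most $C\rho\,A^{1/p}$, where $A$ is the mean of $\|\nabla F\|_{\rm op}^p$ over the ball.

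**Fact A.2** (Vitali's covering lemma; ibid., §1.5). Every family of balls in $\mathbb R^d$ with bounded radii has a countable disjoint subfamily whose fivefold dilations cover the union of the family.

**Fact A.3** (Maximal inequality; van der Vaart, 1998, Lemma 19.33). If $\nu(E_j)\le\beta$ for $j=1,\dots,N$, then
$$
\mathbb E\max_j|\hat\nu_n(E_j)-\nu(E_j)|\le C\Big(\sqrt{\beta\log(2N)/n}+\log(2N)/n\Big).
$$

**Fact A.4** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12, with projection on the nearest hypothesis). Let parameters $\pi^\sigma$, $\sigma\in\{0,1\}^N$, satisfy $\varrho(\pi^\sigma,\pi^{\sigma'})\ge\beta\|\sigma-\sigma'\|_1$ in a pseudometric $\varrho$. Suppose the laws of the data are within total variation $1/2$ whenever $\|\sigma-\sigma'\|_1=1$. Then every estimator has $\max_\sigma\mathbb E_\sigma\varrho(\hat\pi,\pi^\sigma)\ge\beta N/8$.

## Appendix B. Deferred Proofs from Section 3.2

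### B.1 Proof of Theorem 3.1

On the event in (A2), inequality (2) gives
$$
L_y(\hat T_n)+\lambda L_z(\hat T_n)\le\alpha_n+\xi_n+2(u_n+\lambda r_n).
$$
Both losses are nonnegative, since $0\in\mathcal G_n$ and $f^*(0)=0$. With (A4), we obtain $L_y(\hat T_n)\lesssim\varepsilon_n$ and $D_f(\nu\|Q_{\hat T_n})\lesssim\varepsilon_n$. Lemma D.3 then gives $\mathrm{TV}_w(\hat T_n)\lesssim\varepsilon_n^\gamma$. Insert these bounds in Lemma D.2, use $\varepsilon_n^{1/2}\le\varepsilon_n^\gamma$, and minimize over $s$. This proves the main inequality.

Since $\Psi\le R$, we have $\limsup_{\varepsilon\to0}\omega(\varepsilon)\le\Psi(s)$ for every $s$. Hence $\omega(\varepsilon)\to0$.

Now suppose $\Psi(s)\lesssim s^{-\theta}$. If $\theta<2$, then $\int_0^st\Psi(t)\,dt\lesssim s^{2-\theta}$, and we take $s=\varepsilon^{-1/(2+\theta)}$. If $\theta>2$, then $\int_0^\infty t\Psi(t)\,dt\lesssim1$, and we let $s\to\infty$. ∎

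### B.2 Proof of Theorem 3.2

Define a Borel measure on the output space by
$$
\mu_T(E)=\int_{T^{-1}(E)}\big(1+\|\nabla T\|_{\rm op}^p\big)\,dx.
$$
For $\rho\ge1$ we have $T^{-1}(B(0,\rho))\subset\bar B(0,2\kappa\rho)$. Since $m\ge d$, it follows that
$$
\mu_T(B(0,\rho))\le C\rho^m. \tag{6}
$$

If $s<3\kappa$, the claim follows from $\mathrm{Leb}(B(0,\rho))\le C\rho^m$. So let $s\ge3\kappa$, and consider $u$ with $\|u\|\le\rho$ and $\Lambda_T(u)>s$. There is a point $v$ at some distance $r_u>0$ from $u$ such that
$$
sr_u<\|T^{-1}(v)-T^{-1}(u)\|\le\kappa\big(2w(u)+r_u\big).
$$
Hence $r_u<w(u)\le2\rho$, and the ball $B_u=B(u,2r_u)$ lies in $B(0,5\rho)$. Lemma D.1 gives $sr_u^d\le C\mu_T(B_u)$, that is,
$$
\mathrm{Leb}(B_u)\le C\mu_T(B_u)/s.
$$
Choose a disjoint subfamily $(B_{u_j})$ by Fact A.2. The set in the theorem has measure at most
$$
5^d\sum_j\mathrm{Leb}(B_{u_j})\le \frac Cs\,\mu_T(B(0,5\rho))\le \frac{C\rho^m}s.\qquad∎
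$$

### B.3 Proof of Corollary 3.3

The finite measure $w\,d\nu$ is absolutely continuous. By Theorem 3.2, its mass on $\{\|u\|\le\rho,\ \Lambda_T>s\}$ tends to zero as $s\to\infty$, uniformly in $T$. Thus $\limsup_{s}\Psi(s)\le\tau(\rho)$ for every $\rho\ge1$. Letting $\rho\to\infty$ proves (A1).

If $q\le\bar q$, the same splitting gives
$$
\Psi(s)\le C\rho^{m+1}/s+\tau(\rho)\qquad(\rho\ge1,\ s>0). \tag{7}
$$
By (A3), $\tau(\rho)\le R\rho^{-a}$. Take $\rho=s^{1/(m+1+a)}$ for $s\ge1$, and use $\Psi\le R$ for $s<1$. This gives $\Psi(s)\lesssim s^{-\theta}$ with $\theta=a/(m+1+a)$. Since $\theta/(2+\theta)=a/(2m+2+3a)\le\gamma$, the first bound follows.

If $q\le\bar q\,w^{-m-2}$, we sum over the shells $\{2^k\le w<2^{k+1}\}$:
$$
\Psi(s)\le\sum_{k\ge0}\bar q\,2^{-k(m+1)}\cdot\frac{C\,2^{(k+1)m}}s\lesssim\frac1s.
$$
Theorem 3.1 with $\theta=1$ gives the second bound. ∎

### B.4 Proof of Proposition 3.4 and Remark 3.2

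Let $\varphi_t$ be the piecewise linear function through $(-1,0)$, $(0,t)$ and $(2t,2t)$, with slope $1$ outside $[-1,2t]$. Its slopes lie in $(0,1]$, and $0\le\varphi_t(x)-x\le1$. Put $T_t(x)=(\varphi_t(x_1),x_2,\dots,x_d)$.

The latent coordinates are unchanged, so $Q_{T_t}=\nu$. Moreover,
$$
L_y(T_t)=\int_0^{2t}(t-x/2)^2\,dx=\tfrac23t^3.
$$
We have $\varphi_t^{-1}(y)\le y$ everywhere, and $\varphi_t^{-1}(y)=-1+y/t$ on $[0,t]$. Testing against the first coordinate gives
$$
W_1\big(P_X,P_{T_t^{-1}(U)}\big)\ge\int_0^1\big(y-\varphi_t^{-1}(y)\big)\,dy\ge\int_0^t(1-y/t)\,dy=t/2.
$$

For $t=\delta/(2n)$, with probability at least $1-\delta$ no $X_i$ has its first coordinate in $[0,2t]$. On this event both models have zero empirical loss, and (A2) holds with the stated values. Conditions (A3) and (A4) hold because $Q_T=\nu$ for both models, and $\nu$ has all moments.

For Remark 3.2, first move the knot $(-1,0)$ to $(-1/t,0)$. The maps remain $1$-Lipschitz and have the same losses, but the uniform growth bound fails. The computation above now gives an error of at least $1/2$.

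Second, keep $T_t$ and take $Y=0$ almost surely, so that $\nu$ has no density. Then $L_y(T_t)=t^2$ and $Q_{T_t}=\nu$, while the error equals $1$. ∎

## Appendix C. Deferred Proofs from Section 3.3

### C.1 Proof of Proposition 3.5

Fix a sample in the event of (A2). Partition $[0,1]$ into short intervals so that every last coordinate of an $X_i$ that lies in $[0,1]$ is an endpoint. Let $\varphi$ be the identity outside $[0,1]$. On each interval, let it fix the endpoints and have slope $3/2$ on the first half and $1/2$ on the second.

Let $T$ apply $\varphi$ to the last coordinate. Then $T\in\mathcal B$ and $T(X_i)=X_i$ for all $i$. Since $L_z(\mathrm{id})=0$,
$$
D_f(\nu\|Q_T)\le\eta_n+r_n+\hat L_z(T)=\eta_n+r_n+\hat L_z(\mathrm{id})\le\eta_n+2r_n.
$$
The preimage under $\varphi$ of the first three quarters of each interval is its first half. As the mesh tends to zero, we therefore get
$$
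\mathrm{TV}(\nu,Q_T)\ge\tfrac14\,\mathbb P\big(0\le N(0,1)\le1\big)-o(1).
$$
The right side eventually exceeds $0.08$, and (P) completes the proof. ∎

### C.2 Proof of Theorem 3.6

For a finite signed measure $\mu$, let $\|\mu\|_{\mathcal H}=\sup_{g\in\mathcal H}\int g\,d\mu$. This is a seminorm because $\mathcal H$ is symmetric. Define the empirical misfit
$$
\Delta(T)=h^{-2}\hat L_y(T)+\|\hat Q_T-\nu\|_{\mathcal H}. \tag{8}
$$

**Step 1: both models fit the sample.** Taking conjugates in (H) gives $f^*(t)\le c_0t/(c_0-t)$ for $t<c_0$. Hence
$$
t\le f^*(t)\le t+2t^2/c_0\qquad\text{for }|t|\le c_0/2.
$$
The critics are bounded by $h^2\le c_0/2$, so every $T$ satisfies
$$
\|\hat\nu_n-\hat Q_T\|_{\mathcal H}-2h^2/c_0\le h^{-2}\hat L_z(T)\le\|\hat\nu_n-\hat Q_T\|_{\mathcal H}.
$$
Compare $\hat T_n$ with $T^\circ$ in (2), divide by $h^2$, and use the triangle inequality. This gives
$$
\Delta(\hat T_n)\lesssim\Delta(T^\circ)+\|\hat\nu_n-\nu\|_{\mathcal H}+h.
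$$

By (5), $\mathrm{TV}(\nu,Q_{T^\circ})\le h/2$. We can thus couple the points $(Y_i,T^\circ_z(X_i))$ with an i.i.d. sample from $\nu$ so that each pair differs with probability at most $h/2$. Since $|g|\le1$ on $\mathcal H$, and $\mathbb E\hat L_y(T^\circ)\le h^3$, we get
$$
\mathbb E\Delta(T^\circ)\le2h+\mathbb E\|\hat\nu_n-\nu\|_{\mathcal H}.
$$
Lemma D.4 now yields
$$
\mathbb E\big[\Delta(\hat T_n)+\Delta(T^\circ)\big]\lesssim K^d\ell^2h. \tag{9}
$$

**Step 2: their pooled posteriors are close.** Call the $y$-projection of a cell a *$y$-cell*. For a $y$-cell $A$ of positive probability, let $\pi_A^T$ be the law of $T^{-1}(U)$ given $Y\in A$. By Kantorovich–Rubinstein duality, there is a $1$-Lipschitz function $\phi_A$ with $\phi_A(0)=0$ that attains $W_1(\pi_A^{\hat T_n},\pi_A^{T^\circ})$.

Clip each $\phi_A$ at $\pm b$, where $b=\kappa(1+\sqrt dK)$. For $T\in\mathcal S$, this leaves $\phi_A(T^{-1}(u))$ unchanged when $u\in\Omega$, and changes it by at most $\kappa w(u)$ otherwise.

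Apply Lemma D.5 to the clipped functions, once with $\hat T_n$ and once with $T^\circ$. That lemma is deterministic, so it allows data-dependent functions. The empirical averages cancel, and we obtain
$$
\sum_AP_Y(A)\,W_1\big(\pi_A^{\hat T_n},\pi_A^{T^\circ}\big)\lesssim K^m\big(h+\Delta(\hat T_n)+\Delta(T^\circ)\big)+\tau(K). \tag{10}
$$

**Step 3: pooling costs little.** Fix $T\in\mathcal S$. If $Y$ lies in a $y$-cell $A$, draw $Y'$ independently from $P_{Y\mid Y\in A}$. Otherwise set $Y'=Y$. Then $(Y,Z)$ and $(Y',Z)$ both have law $\nu$, and they either share a cell or both lie outside $\Omega$.

Using the oscillations $o_I$ and the bound (13) from Appendix D.5, we get
$$
\sum_A\int_AW_1(\pi_y^T,\pi_A^T)\,dP_Y(y)\le\mathbb E\|T^{-1}(Y,Z)-T^{-1}(Y',Z)\|\le\bar q h^d\sum_Io_I+2\kappa\tau(K)\lesssim K^mh+\tau(K). \tag{11}
$$
The values of $y$ outside all $y$-cells contribute at most $2\kappa\tau(K)$ to $\int W_1(\pi_y^{\hat T_n},\pi_y^{T^\circ})\,dP_Y$. Combining (9)–(11) gives
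$$
\mathbb E\int W_1\big(\pi_y^{\hat T_n},\pi_y^{T^\circ}\big)\,dP_Y(y)\lesssim K^{m+d}\ell^2h+\tau(K). \tag{12}
$$

**Step 4: the comparator is accurate.** Inequality (7) uses only $\mathcal T\subset\mathcal S$ and $q\le\bar q$. With $\rho=K$, it gives
$$
\Psi(1/h)\lesssim K^{m+1}h+\tau(K),\qquad h^3\int_0^{1/h}t\Psi(t)\,dt\lesssim K^{m+1}h^2+h\,\tau(K).
$$
Lemma D.2 with $s=1/h$, together with (5), therefore gives $\mathcal E(T^\circ)\lesssim K^{m+1}h+\tau(K)$. Adding this to (12) proves the main bound.

In both special cases $\ell\lesssim\log n$. In the first, $\tau(K)\lesssim e^{-cK/2}\lesssim h$. In the second, $\tau(K)\le RK^{-a}$. Substitution gives the stated rates. ∎

### C.3 Proof of Proposition 3.7

We apply Fact A.4 to two families, with $\varrho(\pi,\pi')=\int W_1(\pi_y,\pi'_y)\,dP_Y$. The auxiliary variables $Z_i$ are independent of the pairs $(X_i,Y_i)$ and carry no information.

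Divide $[0,1]^j$ into $k^j$ cubes $I$ of side $1/k$. For $\sigma\in\{0,1\}^{k^j}$, put
$$
\psi_I=\tfrac12\mathrm{dist}(\cdot,I^c),\qquad \psi_\sigma=\sum_I\sigma_I\psi_I.
$$
Then $\psi_\sigma$ is $\frac12$-Lipschitz, $0\le\psi_\sigma\le1/(4k)$, and each $\psi_I$ has standard Gaussian mean at least $ck^{-j-1}$.

In each family we draw $U'=(Y,Z')\sim\nu$ and set $X=G_\sigma(U')$, where $G_\sigma-\mathrm{id}$ is $\frac12$-Lipschitz and bounded by $1$. Thus $G_\sigma^{-1}$ belongs to $\mathcal B$ and is an exact solution.

*First family.* Take $j=d$, $k=\lceil n^{1/d}\rceil$ and $G_\sigma(u)=u+\psi_\sigma(u)e_1$. Write $x_z$ for the last $d_z$ coordinates of $x$. For fixed $y$, the function $x\mapsto|x_1-y_1-\psi_\sigma(y,x_z)|$ is $\frac32$-Lipschitz and vanishes $\pi_y^\sigma$-almost surely. Hence
$$
\varrho(\pi^\sigma,\pi^{\sigma'})\ge\tfrac23\,\mathbb E|\psi_\sigma(U')-\psi_{\sigma'}(U')|\ge ck^{-d-1}\|\sigma-\sigma'\|_1.
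$$
If $\sigma$ and $\sigma'$ differ only at $I$, the two samples agree unless some $U_i'$ falls in $I$. This has probability at most $nk^{-d}(2\pi)^{-d/2}\le1/2$. Fact A.4 gives the lower bound $cn^{-1/d}$.

*Second family.* Take $j=d_y$, $k=\lceil n^{1/(d_y+2)}\rceil$ and $G_\sigma(y,z)=(y,z)+\psi_\sigma(y)e_d$. The posteriors are translates of each other, so
$$
\varrho(\pi^\sigma,\pi^{\sigma'})=\mathbb E|\psi_\sigma(Y)-\psi_{\sigma'}(Y)|\ge ck^{-d_y-1}\|\sigma-\sigma'\|_1.
$$
The KL divergence between neighboring sample laws is
$$
\tfrac n2\,\mathbb E\psi_I(Y)^2\le nk^{-d_y-2}/32\le1/32.
$$
Pinsker's inequality and Fact A.4 give the lower bound $cn^{-1/(d_y+2)}$.

Since $d_\star=\max\{d,d_y+2\}$, the larger of the two bounds proves the claim. ∎

## Appendix D. Details of Technical Lemmas

### D.1 An oscillation estimate

**Lemma D.1.** *For $T\in\mathcal S$, $u\in\mathbb R^d$ and $r>0$, with $\mu_T$ as in Appendix B.2,*
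$$
r^{d-1}\operatorname{diam}T^{-1}(\bar B(u,r))\le C_{d,p}\,\mu_T(B(u,2r)).
$$

*Proof.* The set $\Gamma=T^{-1}(\bar B(u,r))$ is connected, and it lies in the bounded open set $O=T^{-1}(B(u,2r))$. Take distinct points $x,x'\in\Gamma$, and let $e=(x'-x)/\|x'-x\|$. For $0\le t\le\|x'-x\|$, the hyperplane $H_t=\{v:\langle v-x,e\rangle=t\}$ meets $\Gamma$ at some point $x_t$.

Let $\rho_t=\mathrm{dist}(x_t,H_t\setminus O)\in(0,\infty)$. The disc $H_t\cap B(x_t,\rho_t)$ lies in $O$, and its boundary contains a point outside $O$. The image of that point is at distance at least $r$ from $T(x_t)$. So $T$ has oscillation at least $r$ on the closed disc.

For almost every $t$, the restriction of $T$ to $H_t$ is in $W^{1,p}_{\rm loc}$, with derivative the tangential part of $\nabla T$. Let $A_t$ be the mean of $\|\nabla T\|_{\rm op}^p$ over the disc. Fact A.1 in dimension $d-1$ gives $r\le C\rho_tA_t^{1/p}$. Since $(d-1)/p<1$,
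$$
r^{d-1}\le C\rho_t^{d-1}(1+A_t)\le C\int_{H_t\cap O}\big(1+\|\nabla T\|_{\rm op}^p\big).
$$
Integrating in $t$ gives $r^{d-1}\|x'-x\|\le C\mu_T(B(u,2r))$. ∎

### D.2 A coupling bound

**Lemma D.2.** *If $T\in\mathcal T$ satisfies* (4)*, then for every $s>0$,*
$$
\mathcal E(T)\le2\kappa\Psi(s)+\Big[\kappa+\Big(2\int_0^st\Psi(t)\,dt\Big)^{1/2}\Big]L_y(T)^{1/2}+\kappa\,\mathrm{TV}_w(T).
$$

*Proof.* The measures $\nu$ and $Q_T$ have the same $y$-marginal, and hence so do $(\nu-Q_T)_+$ and $(Q_T-\nu)_+$. Place $\nu\wedge Q_T$ on the diagonal, and couple the two remainders conditionally independently given $y$. This produces $U\sim\nu$ and $V\sim Q_T$ with a common $y$-coordinate $Y$, such that
$$
\mathbb E\big[(w(U)+w(V))\mathbf 1\{U\ne V\}\big]=\mathrm{TV}_w(T).
$$
Now draw $X$ from its conditional law given $V_T=V$. Then $(X,Y)$ has its original law and $V=(Y,T_z(X))$. Given $Y=y$, the pair $(X,T^{-1}(U))$ couples $\pi_y$ and $\pi_y^T$. Therefore $\mathcal E(T)\le\mathbb E\|X-T^{-1}(U)\|$.

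Let $\zeta=\|T(X)-V\|$, so that $\mathbb E\zeta^2=L_y(T)$. By (4), we always have
$$
\|X-T^{-1}(U)\|\le\kappa\big(w(U)+w(V)+\zeta\big).
$$
If $U=V$ and $\Lambda_T(U)\le s$, we also have $\|X-T^{-1}(U)\|\le\Lambda_T(U)\zeta$. Consequently,
$$
\begin{aligned}
\|X-T^{-1}(U)\|\le{}&\zeta\,\Lambda_T(U)\mathbf 1\{\Lambda_T(U)\le s\}+2\kappa w(U)\mathbf 1\{\Lambda_T(U)>s\}\\
&+\kappa\big(w(U)+w(V)\big)\mathbf 1\{U\ne V\}+\kappa\zeta.
\end{aligned}
$$
Take expectations and apply Cauchy–Schwarz to the terms containing $\zeta$. The claim follows because
$$
\mathbb E\big[\Lambda_T(U)^2\mathbf 1\{\Lambda_T(U)\le s\}\big]\le2\int_0^st\,\mathbb P(\Lambda_T(U)>t)\,dt\le2\int_0^st\Psi(t)\,dt.\qquad∎
$$

### D.3 Weighted total variation

The following estimate is standard in form. For the case of two moments, compare Stuart (2010, Lemma 6.37).

**Lemma D.3.** *Under* (A3)*, with $\gamma$ as in Theorem 3.1, $\mathrm{TV}_w(T)\lesssim D_f(\nu\|Q_T)^\gamma$.*

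*Proof.* Hölder's inequality gives
$$
\mathrm{TV}_w(T)\le(2R)^{\frac1{1+a}}\big(2\,\mathrm{TV}(\nu,Q_T)\big)^{\frac a{1+a}},
$$
which proves the claim under (P).

Under (H), let $b=\min\{a,1\}$, so that $\gamma=b/(1+b)\le1/2$. Let $q_1,q_2$ be densities of $\nu,Q_T$ with respect to a common measure. Then
$$
|q_1-q_2|\le|\sqrt{q_1}-\sqrt{q_2}|^{2\gamma}\,(\sqrt{q_1}+\sqrt{q_2})^{2(1-\gamma)}.
$$
By Hölder's inequality,
$$
\mathrm{TV}_w(T)\le\Big(\int(\sqrt{q_1}-\sqrt{q_2})^2\Big)^{\gamma}\Big(\int w^{1+b}(\sqrt{q_1}+\sqrt{q_2})^2\Big)^{1-\gamma}\le\Big(\frac{D_f(\nu\|Q_T)}{c_0}\Big)^{\gamma}(4R)^{1-\gamma}.\qquad∎
$$

### D.4 Sampling error of the critic class

We use the dyadic method familiar from bounds on empirical Wasserstein distances (see Weed and Bach, 2019).

**Lemma D.4.** *If $q\le\bar q$ and $n^{-1/d_\star}\le h\le1$, then $\mathbb E\|\hat\nu_n-\nu\|_{\mathcal H}\lesssim K^d\ell^2h$.*

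*Proof.* For $0\le j\le\ell$, a *level-$j$ box* is the product of a $y$-cell and a dyadic subcube of $[-K,K)^{d_z}$ of side $s_j=2K2^{-j}$. Its volume is $v_j=h^{d_y}s_j^{d_z}\ge h^d\ge1/n$. Let $M_j$ be the maximum of $|\hat\nu_n(E)-\nu(E)|/v_j$ over level-$j$ boxes $E$. There are at most $2^{\ell d}$ such boxes, so Fact A.3 gives
$$
\mathbb EM_j\lesssim\ell\,(nv_j)^{-1/2}\le\ell\,h^{\max\{d_z,2\}/2}s_j^{-d_z/2}.
$$

For $g\in\mathcal H$, let $g_j$ be its Lebesgue average on each level-$j$ box, so that $g_\ell=g$. We claim that
$$
\|g-g_j\|_{L^1}\le s_j\mathcal V(g)\le s_j.
$$
To see this, fix a box. The mean of $|g-g_j|$ on it is at most $\mathbb E|g(y,S)-g(y,S')|$, where $S,S'$ are independent and uniform on its $z$-cube. Change $S$ into $S'$ one coordinate at a time. In expectation, each change costs at most the sum of the absolute jumps along a row of cells in that direction, averaged over the $(s_j/h)^{d_z-1}$ parallel rows. Multiply by $v_j$, note that $v_j(h/s_j)^{d_z-1}=s_jh^{d-1}$, and sum over directions and boxes. This proves the claim.

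By Jensen's inequality, $\|g_j-g_{j-1}\|_{L^1}\le\|g-g_{j-1}\|_{L^1}\le2s_j$. Also $\|g_0\|_{L^1}\le(2K)^d$. Expanding $g=g_0+\sum_{j\ge1}(g_j-g_{j-1})$ gives
$$
\|\hat\nu_n-\nu\|_{\mathcal H}\le(2K)^dM_0+2\sum_{j=1}^\ell s_jM_j.
$$
Here $\mathbb EM_0\lesssim\ell h$. If $d_z\ge2$, then $s_j\mathbb EM_j\lesssim\ell h$, because $s_j\ge h$. If $d_z=1$, then $s_j\mathbb EM_j\lesssim\ell h\sqrt K$. Summing over $j$ completes the proof. ∎

### D.5 Fitting the sample determines pooled posteriors

**Lemma D.5.** *Assume $q\le\bar q$, and let $b=\kappa(1+\sqrt dK)$. For each $y$-cell $A$, let $\phi_A:\mathbb R^d\to[-b,b]$ be $1$-Lipschitz. Put $\phi(y,x)=\phi_A(x)$ for $y\in A$, and $\phi(y,x)=0$ if $y$ lies in no $y$-cell. Then, for every sample and every $T\in\mathcal S$, with $\Delta$ as in* (8)*,*
$$
\Big|\frac1n\sum_{i=1}^n\phi(Y_i,X_i)-\int\phi\big(y,T^{-1}(y,z)\big)\,d\nu(y,z)\Big|\lesssim K^m\big(h+\Delta(T)\big)+\tau(K).
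$$

*Proof.* For a cell $I$, let $B_I$ be the closed ball of radius $(\sqrt d+2)h$ about its center, and put $o_I=\operatorname{diam}T^{-1}(B_I)$. The doubled balls have overlap bounded in terms of $d$, and they lie in $B(0,CK)$. Lemma D.1 and (6) give
$$
h^{d-1}\sum_Io_I\lesssim K^m. \tag{13}
$$

*An upper envelope is a multiple of a critic.* Let $g$ vanish outside $\Omega$. On a cell $I$ with $y$-projection $A$, let it take the value
$$
g(I)=\sup\big\{\phi_A(T^{-1}(v)):\mathrm{dist}(v,I)\le h\big\}.
$$
If $I\sim I'$, both suprema involve the same function $\phi_A$ and only points of $B_I$. Hence $|g(I)-g(I')|\le o_I$, and (13) gives $\mathcal V(g)\lesssim K^m$. Since $|g|\le b\lesssim K$, we have $g\in CK^m\mathcal H$. Therefore
$$
\int g\,d\hat Q_T\le\int g\,d\nu+CK^m\Delta(T). \tag{14}
$$

*The envelope dominates most sample points.* Put $V_i=(Y_i,T_z(X_i))$. Call $i$ *good* if $V_i\in\Omega$ and $\|T_y(X_i)-Y_i\|\le h$. For such $i$, the point $T(X_i)$ is within distance $h$ of the cell containing $V_i$. Thus $\phi(Y_i,X_i)\le g(V_i)$.

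Since $\mathbf 1_\Omega\in\mathcal H$, we have $\hat Q_T(\Omega^c)\le\nu(\Omega^c)+\|\hat Q_T-\nu\|_{\mathcal H}$. By Markov's inequality, the fraction of residuals exceeding $h$ is at most $h^{-2}\hat L_y(T)$. So the fraction of indices that are not good is at most $\nu(\Omega^c)+\Delta(T)$, and
$$
\frac1n\sum_i\phi(Y_i,X_i)\le\int g\,d\hat Q_T+2b\big(\nu(\Omega^c)+\Delta(T)\big). \tag{15}
$$

*The envelope is tight under $\nu$.* On a cell $I$, the function $g$ exceeds $\phi(y,T^{-1}(y,z))$ by at most $o_I$. Hence
$$
\int g\,d\nu\le\int\phi\big(y,T^{-1}(y,z)\big)\,d\nu+\bar qh^d\sum_Io_I+b\,\nu(\Omega^c). \tag{16}
$$

Finally, $b\,\nu(\Omega^c)\lesssim\tau(K)$, because $\|u\|\ge K$ outside $\Omega$. Combining (13)–(16) proves one direction of the inequality. Replacing $\phi$ by $-\phi$ proves the other. ∎
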